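# Budgeted Multi-armed Bandits with Multiple Plays: Optimal Regret up to an Additive Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multi-play budgeted multi-armed bandit (MP-BMAB) problem, a player pulls $L$ of $K$ arms per round, every pull has a random reward and a random cost, and play ends once a budget $B$ is spent. Xia et al. [2016] proved an $O(\ln B)$ regret bound whose coefficient carries a factor $L^2$. We determine the regret up to an additive constant, for arbitrary joint reward–cost distributions on $[0,1]^2$. We present a multiple ratio betting policy that does not need to know $B$ and has regret at most
$$\sum_i \frac{\Delta_i}{D_i}\big(\ln B-\gamma_i\ln\ln B\big)+O(1).$$
Here $\Delta_i$ is the gap of suboptimal arm $i$, $D_i$ is a KL divergence, and $\gamma_i$ is $3/2$ or $2$ according to an explicit harmonic-mean condition. If $B$ is known, every $\gamma_i$ increases by one. The leading coefficient is at least $8L^2$ times smaller than that of Xia et al. We also prove that, outside a null set of bandits, no policy with a uniform logarithmic guarantee can improve on our bound by an amount tending to infinity. Finally, we specialize the results to Bernoulli bandits and to single-play bandits.

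## 1 Introduction

A multi-armed bandit (MAB) asks a player to collect rewards from $K$ unknown distributions while learning about them. Without costs, the best coefficient of $\ln T$ in the regret over $T$ rounds is classical [Lai and Robbins, 1985; Burnetas and Katehakis, 1996]. For arbitrary bounded rewards, the next term is negative and of order $\ln\ln T$ [Honda and Takemura, 2015; Garivier et al., 2019]. For instance, when $T$ is known, KL-UCB-Switch attains $\ln T-\ln\ln T$ in place of $\ln T$ [Garivier et al., 2022]. These works do not give matching coefficients for the second term.

In budgeted MABs, a budget replaces the horizon and each pull has a cost, which may be deterministic [Tran-Thanh et al., 2012] or random [Ding et al., 2013]. With one play per round, Watanabe et al. [2017] attained the optimal coefficient of $\ln B$ for Bernoulli rewards and costs. Cayci et al. [2020] allowed correlated rewards and costs, with bounds that are tight up to a constant factor in the Gaussian case.

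For multiple plays, the optimal leading coefficient is known without costs [Anantharam et al., 1987; Komiyama et al., 2015], and with known costs under a per-round budget [Luedtke et al., 2019]. The MP-BMAB problem, with unknown random costs and a total budget, is due to Xia et al. [2016]. Their Theorem 3 bounds the regret of the MRCB policy, with parameter $\kappa>1$, by $\varphi_\iota\ln B+O(1)$. In the notation of Sections 3 and 4,
$$\varphi_\iota=(1+\varrho)^2L^2(1+\sqrt\kappa)^2\sum_k\big(2/\Delta^k_{\min}-1/\Delta^k_{\max}\big).$$
Zhou and Tomlin [2018] gave an $O(KL^4\ln B)$ bound for another policy, and Perrault et al. [2019] extended the model to matroids. We know of no published bound for MP-BMABs with the optimal leading coefficient. This paper obtains both that coefficient and the next one. Its contribution has three parts.

**Policy Design:** For each price of cost, we bound the priced loss of every arm by a betting strategy. We then pull the $L$ arms that remain plausible at the highest price. The bets follow the universal portfolio [Cover and Ordentlich, 1996]. Betting has been used for confidence bounds [Orabona and Jun, 2024; Waudby-Smith and Ramdas, 2024], and related mixtures and e-values have been used for first-order optimal regret without costs [Agrawal et al., 2021; arXiv:2612.15875].

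**Theoretical Analysis:** We prove the bound in the abstract, an explicit bound at every budget, and a matching lower bound. There are two main difficulties. (1) Our confidence bounds may fail with probability of order $\ln^2t/t$, which is too large for a union bound. We prove a pathwise inequality between the bets at two prices, which shows that harmful failures are much rarer. (2) All arms interact through the estimated ratio, and this interaction must cost only $O(1)$. We control it through the drawdowns of the betting wealth.

**Special Cases:** We evaluate the bounds for Bernoulli MP-BMABs and for single-play budgeted MABs (SP-BMABs). In the latter case the policy becomes an index rule.

## 2 The Problem

There are $K$ arms, and $1\le L<K$. A pull of arm $k$ returns a reward–cost pair $(r,c)$ drawn from an unknown distribution $\nu_k$ on $[0,1]^2$, with means $\mu_k^r,\mu_k^c\in(0,1)$. Draws are independent across arms and pulls. The reward and cost of one pull may be dependent. We write $(r_{k,n},c_{k,n})$ for the $n$-th draw of arm $k$.

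At round $t$ the player pulls a *super arm* $I_t$, which is a set of $L$ arms, and sees the pair of each arm in it. Let $T_k(t)$ be the number of pulls of arm $k$ in the first $t$ rounds. Let $B_t$ be $B$ minus the total cost of these rounds. With $r_k(t)$ the reward of arm $k$ at round $t$,
$$\mathrm{Regret}(B)=R^*-\mathbb E\sum_{t\ge1}\sum_{k\in I_t}r_k(t)\,\mathbb I\{B_t\ge0\},\tag{1}$$
where $R^*$ is the best expected reward when the distributions are known. These are the model and regret of Xia et al. [2016].

A policy is *anytime* if its choices do not depend on $B$. In the analysis, policies keep running without reward after the budget is spent.

## 3 Pulling Policy

We first describe the known-distribution problem in terms of a price, as in fractional programming [Dinkelbach, 1967]. We then estimate that price optimistically.

### 3.1 Known Distributions

Let $\mu^r(I)=\sum_{k\in I}\mu_k^r$, and define $\mu^c(I)$ likewise. Put
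$$\varrho=\max_I\mu^r(I)/\mu^c(I),\qquad M=1+\varrho.$$
The *loss* of a pair $(r,c)$ at price $x>0$ is
$$Z(x)=1-r+xc\in[0,1+x].$$
At price $\varrho$, arm $k$ has mean loss $m_k=1-\mu_k^r+\varrho\mu_k^c>0$. The *gap* of a super arm is
$$\Delta^I=\varrho\mu^c(I)-\mu^r(I)=\sum_{k\in I}m_k-L\in[0,L\varrho].\tag{2}$$
We exclude the trivial case in which every gap is zero.

Let $I_*$ be a super arm with gap zero. It consists of $L$ arms with the smallest $m_k$. Put $\theta=\max_{j\in I_*}m_j\ge1$, and $\Delta_i=m_i-\theta$ for $i\notin I_*$. Then
$$\Delta^I=\sum_{i\in I\setminus I_*}\Delta_i+\sum_{j\in I_*\setminus I}(\theta-m_j),\tag{3}$$
and all terms are nonnegative. If $I_*$ is unique, every $\Delta_i$ is positive.

Let $\mu^c_{\min}=\min_k\mu_k^c$, and set
$$\mathcal T=\Big\lceil \frac{2B}{L\mu^c_{\min}}\Big\rceil,\qquad \mathcal X=\Big(1+\frac{2}{L(\mu^c_{\min})^2}\Big)e^{-B\mu^c_{\min}}.$$
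The following reduction is due to Xia et al. [2016], up to the form of $\mathcal T$ and $\mathcal X$. Appendix A gives a proof.

**Lemma 1.** *For every policy,*
$$\sum_{t\le B/L}\mathbb E\Delta^{I_t}-2L\varrho\ \le\ \mathrm{Regret}(B)\ \le\ \sum_{t\le\mathcal T}\mathbb E\Delta^{I_t}+L\varrho(2+\mathcal X).$$

### 3.2 Multiple Ratio Betting Policy

Let $\pi$ be the equal mixture of the uniform distribution on $[0,1]$ and the point mass at $1$. Write $Z_{k,l}(x)=1-r_{k,l}+xc_{k,l}$. For $m>0$, define
$$W_{k,n}(x,m)=\int\prod_{l=1}^n\Big(1-\lambda+\lambda\frac{Z_{k,l}(x)}m\Big)\,\pi(d\lambda).\tag{4}$$
This is the wealth of a gambler who bets that the mean loss of arm $k$ at price $x$ exceeds $m$.

Let $F_a(u)=K^2(u+21)/\ln^a(u+21)$. The policy has two versions, labeled by $a$, with thresholds
$$f(t)=\begin{cases}F_2(t)&\text{anytime version }(a=2),\\ \min\{F_2(t),F_3(B)\}&\text{known-budget version }(a=3).\end{cases}\tag{5}$$
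In both versions $f$ is nondecreasing and $f>1$. Put $h_t=\ln(2tf(t))$.

The lower confidence bound of an arm and the optimistic ratio of a super arm are
$$\ell_k(t,x)=\sup\{m>0:W_{k,T_k(t-1)}(x,m)\ge f(t)\},\qquad \sup\emptyset=0,\tag{6}$$
$$\bar\varrho_t(I)=\sup\Big\{x>0:\sum_{k\in I}\ell_k(t,x)\le L\Big\}.\tag{7}$$
The policy pulls a super arm attaining $\bar\varrho_t=\max_I\bar\varrho_t(I)$.

> **Algorithm 1: Multiple Ratio Betting (MRB)**
>
> At each round $t=1,2,\dots$, until the budget is spent:
>
> 1. If at least $L$ arms have shown no positive cost so far, pull $L$ of them.
> 2. Otherwise, find the largest $x$ at which the $L$ smallest values of $\ell_k(t,x)$ sum to at most $L$. Pull the corresponding arms.

No enumeration of super arms is needed. Both (6) and the search in line 2 are monotone scalar problems, which bisection solves to any precision. As is usual for KL-type indices, the analysis treats them as solved exactly.

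**Lemma 2.** *Let $n=T_k(t-1)$ and $x,m>0$.*

*(a) $\ell_k(t,x)\ge m$ if and only if $W_{k,n}(x,m)\ge f(t)$. The same holds with both inequalities reversed.*

*(b) If $x\le x'$, then $\ell_k(t,x)\le\ell_k(t,x')\le(x'/x)\,\ell_k(t,x)$.*

*(c) If $n\ge1$ and $\hat m=\frac1n\sum_{l\le n}Z_{k,l}(x)$, then $\hat m-2(1+x)\sqrt{h_t/n}\le\ell_k(t,x)\le\hat m$.*

*(d) MRB satisfies $\bar\varrho_t(I_t)=\bar\varrho_t>0$, and $\sum_{k\in I_t}\ell_k(t,x)\le L$ for every finite $x\le\bar\varrho_t$. If $\bar\varrho_t<\infty$, then $I_t$ consists of $L$ arms with the smallest $\ell_k(t,\bar\varrho_t)$.*

The proof is in Appendix B.

## 4 Theoretical Analysis

### 4.1 Upper Bound

We use the following notation.

(1) $\Delta_{\min}$ is the smallest positive gap. $\Delta^k_{\min}$ and $\Delta^k_{\max}$ are the smallest and largest positive gaps of a super arm containing $k$. Sums over $k$ omit arms that have no such super arm. When $I_*$ is unique, (3) gives $\Delta^i_{\min}=\Delta_i$ for $i\notin I_*$.

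(2) $\zeta=\ln(1+\mathcal T)$ for $a=2$, and $\zeta=\ln(1+\mathcal T)+\mathcal T\ln(B+21)/(B+21)$ for $a=3$.

(3) Suppose $I_*$ is unique, and let $Y=Z(\varrho)/\theta\in[0,M]$. For $i\notin I_*$, put
$$D_i=\max_{0\le\lambda\le1}\mathbb E_{\nu_i}\ln(1-\lambda+\lambda Y),\qquad \iota_i=\mathbb I\{\mathbb E_{\nu_i}[1/Y]>1\},\tag{8}$$
with $1/0=\infty$. Let $\lambda_i$ be the maximizer.

(4) Finally, let
$$\Phi_a(B)=\sum_{i\notin I_*}\frac{\Delta_i}{D_i}\Big(\ln B-\Big(a-\frac{\iota_i}2\Big)\ln\ln B\Big).\tag{9}$$

Thus $D_i$ is the best growth rate of a bet against arm $i$. It is the dual form of the minimal KL divergence of Honda and Takemura [2015], applied to the priced loss. Appendix D.1 checks that $\lambda_i\in(0,1]$ is unique, and that $\iota_i=1$ exactly when $\lambda_i<1$. We call arm $i$ *interior* in that case and *boundary* otherwise. A boundary arm is one whose loss has harmonic mean at least $\theta$.

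Appendix D.1 also constructs a distribution $\bar\nu_i$ with mean loss $\theta$ and $d\nu_i=(1-\lambda_i+\lambda_iY)\,d\bar\nu_i$. In particular, $D_i=\mathrm{KL}(\nu_i,\bar\nu_i)$.

**Theorem 3.** *Consider version $a\in\{2,3\}$ of MRB.*

*(i) For every bandit with a unique $I_*$, as $B\to\infty$,*
$$\mathrm{Regret}(B)\le\Phi_a(B)+O(1),\tag{10}$$
*where the constant depends on the bandit but not on $B$.*

*(ii) For every bandit and every $B>0$,*
$$\mathrm{Regret}(B)\le LM^2\Big(576\,h_{\mathcal T}\sum_k\frac1{\Delta^k_{\min}}+\frac{75\,\zeta}{\Delta_{\min}}\Big)+L\varrho(2+\mathcal X).\tag{11}$$

Part (i) has the same assumptions as Theorem 3 of Xia et al. Pinsker's inequality gives $D_i\ge2\Delta_i^2/M^2$. Hence, for every $\kappa>1$,
$$\sum_{i\notin I_*}\frac{\Delta_i}{D_i}\le\sum_{i\notin I_*}\frac{(1+\varrho)^2}{2\Delta_i}\le\frac{\varphi_\iota}{8L^2}.$$
In part (ii), $h_{\mathcal T}$ and $\zeta$ are $O(\ln(K\mathcal T))$ for the anytime version. This bound has $L$ in place of $L^2$ at every budget, although its numerical constant is larger.

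*Proof outline.* The full derivations are in Appendix C.

∘ *Step 1: Bound the underestimation of the ratio.* If $(1+x)^p=1+\varrho$ with $p\ge1$, then on every sample path
$$W_{k,n}(x,m_k^{1/p})^p\le W_{k,n}(\varrho,m_k).$$
This gives $\mathbb P\{\bar\varrho_t<x\}\le Lf(t)^{-p}$.

∘ *Step 2: Bound the regret at every budget.* We split each gap into confidence widths and an underestimation term. The widths are counted as in Kveton et al. [2015] and Wang and Chen [2017]. This proves (11).

∘ *Step 3: Follow the wealth against a suboptimal arm.* At price $\varrho$, its logarithm needs at most $(h+\frac{\iota_i}2\ln h)/D_i+O(1)$ pulls on average to pass level $h$ for good. Its drawdowns have exponential tails.

∘ *Step 4: Decouple the arms.* Apart from an initial period with $O(1)$ expected regret, exploration displaces only optimal arms with $m_j=\theta$. The second sum in (3) then vanishes, a requirement also central to Komiyama et al. [2015]. Moreover, arm $i$ is pulled only while its log-wealth is at most $\ln f(\mathcal T)$ plus a variable of bounded mean. Step 3 then gives (10). □

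### 4.2 Lower Bound

Fix $K$ and $L$. Call a policy *regular* if, for every $\mu_0>0$, there is a constant $A$ such that
$$\mathrm{Regret}(B)\le A\ln B/\Delta_{\min}$$
for all $B\ge2$ and all bandits with $\mu^c_{\min}\ge\mu_0$.

This is the form of the guarantee given for MRCB with $\kappa>1$. It is the analogue of the uniformly super-fast convergence of Garivier et al. [2019]. Both versions of MRB are regular by (11), because $\varrho\le1/\mu_0$ and $\Delta_{\min}\le L/\mu_0$.

To give "almost every bandit" a meaning in this nonparametric model, take a bandit with a unique $I_*$ and let $\mathcal J$ be its set of interior arms. For $\beta\in(0,1)^{\mathcal J}$, let $\nu^\beta$ be the bandit in which each $i\in\mathcal J$ has distribution
$$d\nu_i^\beta=(1-\beta_i+\beta_iY)\,d\bar\nu_i,\tag{12}$$
and the other arms are unchanged. The original bandit corresponds to $\beta_i=\lambda_i$. All members of this family have the same $I_*$, $\varrho$, $\theta$ and $\mathcal J$.

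**Theorem 4.** *Take any regular policy and any bandit with a unique $I_*$. Let $a=2$ if the policy is anytime, and $a=3$ otherwise.*

*(i) On this bandit,*
$$\mathrm{Regret}(B)\ge\sum_{i\notin I_*}\frac{\Delta_i}{D_i}(\ln B-3\ln\ln B)-O(1).$$

*(ii) For Lebesgue-almost every $\beta\in(0,1)^{\mathcal J}$, on the bandit $\nu^\beta$,*
$$\limsup_{B\to\infty}\big[\mathrm{Regret}(B)-\Phi_a(B)\big]>-\infty.$$
*If $\mathcal J$ is empty, this holds on the given bandit itself.*

So the coefficient of $\ln B$ in (10) is optimal on every bandit. On almost every bandit, the $O(1)$ in (10) cannot be replaced by any term tending to $-\infty$. In this sense, knowing the budget is worth $\sum_i(\Delta_i/D_i)\ln\ln B$.

The null set cannot be removed. Move half of the atom of $\pi$ to a fixed $\lambda_0\in(0,1)$. The proof of Theorem 3 then goes through with $\iota_i=0$ for every arm with $\lambda_i=\lambda_0$.

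Theorem 4 is proved in Appendix D. Part (i) adapts the change of measure of Garivier et al. [2019]. The extra $\frac12\ln\ln B$ for interior arms is the cost of learning the bet $\lambda_i$. A term of this kind appears for mixture tests in Pollak [1978]. Our argument for it follows the redundancy lower bounds of Rissanen [1984] and Merhav and Feder [1995].

## 5 Special Cases

### 5.1 Bernoulli MP-BMABs

If every $\nu_k$ is supported on $\{0,1\}^2$, so is every distribution used in Appendix D. Theorem 4 then needs regularity only on binary bandits, where the reward and cost may be dependent. A suboptimal arm with $\mathbb P\{r=1,c=0\}>0$ is always interior.

The lower bound of Xia et al. uses only alternatives with independent rewards and costs. A player who is told of this independence faces a smaller model, for which we do not claim optimality.

**Example 5.** *Let $L$ arms have mean reward and mean cost $0.5$. Let the others have mean reward $0.4$ and mean cost $0.6$. Then $\varrho=\theta=1$, $\Delta_i=0.2$, and $\varphi_\iota\ge80L^2(K-L)$.*

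*(a) With independent Bernoulli rewards and costs, $\lambda_i=5/13$ and $D_i=0.36\ln\frac{18}{13}+0.16\ln\frac8{13}$. Hence*
$$\Phi_2(B)\approx5.07\,(K-L)\big(\ln B-\tfrac32\ln\ln B\big).$$

*(b) With deterministic rewards and costs, the suboptimal arms are boundary arms and $D_i=\ln1.2$. Hence*
$$\Phi_2(B)\approx1.10\,(K-L)(\ln B-2\ln\ln B).$$

### 5.2 Single-Play Budgeted MAB

When $L=1$, we have $\theta=1$ and $\Delta_i=\varrho\mu_i^c-\mu_i^r$. MRB pulls the arm with the largest index $\sup\{x:W_{k,T_k(t-1)}(x,1)\le f(t)\}$.

**Corollary 6.** *For an SP-BMAB with a unique best arm $i_*$, anytime MRB has regret at most*
$$\sum_{i\ne i_*}\frac{(\varrho\mu_i^c-\mu_i^r)(\ln B-\gamma_i\ln\ln B)}{\max_{\lambda\in[0,1]}\mathbb E_{\nu_i}\ln(1+\lambda(\varrho c-r))}+O(1),$$
*where $\gamma_i=2$ if $\mathbb E_{\nu_i}[1/(1-r+\varrho c)]\le1$, and $\gamma_i=3/2$ otherwise. With a known budget, each $\gamma_i$ increases by one. Both bounds are optimal in the sense of Theorem 4.*

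Compared with Watanabe et al. [2017] and Cayci et al. [2020], this gives the exact leading coefficient for arbitrary bounded joint distributions, together with the exact second term.

## 6 Conclusion and Future Work

For regular policies and almost every MP-BMAB, we have identified the optimal regret up to an additive constant, both with and without knowledge of the budget. The results are theoretical, and we report no simulations.

Two questions remain. (1) The constant in (10) is not explicit, and its dependence on $K$, $L$ and the gaps would be useful to know. (2) When several super arms are optimal, (11) still applies, but we have not determined the second-order term.

## References

[Agrawal et al., 2021] S. Agrawal, S. Juneja, W. Koolen. Regret minimization in heavy-tailed bandits. *COLT*.

[Anantharam et al., 1987] V. Anantharam, P. Varaiya, J. Walrand. Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part I. *IEEE Trans. Automatic Control* 32.

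[arXiv:2612.15875] Asymptotically optimal regret in stochastic bandits via log-optimal asymptotic e-values. Preprint, 2026.

[Burnetas and Katehakis, 1996] A. Burnetas, M. Katehakis. Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* 17.

[Cayci et al., 2020] S. Cayci, A. Eryilmaz, R. Srikant. Budget-constrained bandits over general cost and reward distributions. *AISTATS*.

[Cover and Ordentlich, 1996] T. Cover, E. Ordentlich. Universal portfolios with side information. *IEEE Trans. Inf. Theory* 42.

[Ding et al., 2013] W. Ding, T. Qin, X.-D. Zhang, T.-Y. Liu. Multi-armed bandit with budget constraint and variable costs. *AAAI*.

[Dinkelbach, 1967] W. Dinkelbach. On nonlinear fractional programming. *Management Science* 13.

[Garivier et al., 2019] A. Garivier, P. Ménard, G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Math. Oper. Res.* 44.

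[Garivier et al., 2022] A. Garivier, H. Hadiji, P. Ménard, G. Stoltz. KL-UCB-Switch: optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints. *JMLR* 23.

[Honda and Takemura, 2015] J. Honda, A. Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. *JMLR* 16.

[Komiyama et al., 2015] J. Komiyama, J. Honda, H. Nakagawa. Optimal regret analysis of Thompson sampling in stochastic multi-armed bandit problem with multiple plays. *ICML*.

[Kveton et al., 2015] B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.

[Lai and Robbins, 1985] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.

[Luedtke et al., 2019] A. Luedtke, E. Kaufmann, A. Chambaz. Asymptotically optimal algorithms for budgeted multiple play bandits. *Machine Learning* 108.

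[Merhav and Feder, 1995] N. Merhav, M. Feder. A strong version of the redundancy-capacity theorem of universal coding. *IEEE Trans. Inf. Theory* 41.

[Orabona and Jun, 2024] F. Orabona, K.-S. Jun. Tight concentrations and confidence sequences from the regret of universal portfolio. *IEEE Trans. Inf. Theory* 70.

[Perrault et al., 2019] P. Perrault, V. Perchet, M. Valko. Exploiting structure of uncertainty for efficient matroid semi-bandits. *ICML*.

[Pollak, 1978] M. Pollak. Optimality and almost optimality of mixture stopping rules. *Ann. Statist.* 6.

[Rissanen, 1984] J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inf. Theory* 30.

[Tran-Thanh et al., 2012] L. Tran-Thanh, A. Chapman, A. Rogers, N. Jennings. Knapsack based optimal policies for budget-limited multi-armed bandits. *AAAI*.

[Wang and Chen, 2017] Q. Wang, W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*.

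[Watanabe et al., 2017] R. Watanabe, J. Komiyama, A. Nakamura, M. Kudo. KL-UCB-based policy for budgeted multi-armed bandits with stochastic action costs. *IEICE Trans. Fundamentals* E100-A(11).

[Waudby-Smith and Ramdas, 2024] I. Waudby-Smith, A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86.

[Xia et al., 2016] Y. Xia, T. Qin, W. Ma, N. Yu, T.-Y. Liu. Budgeted multi-armed bandits with multiple plays. *IJCAI* (full version).

[Zhou and Tomlin, 2018] D. Zhou, C. Tomlin. Budget-constrained multi-armed bandits with multiple plays. *AAAI*.

# Appendix

Throughout, $C$ denotes a finite positive constant that may change from line to line. It may depend on the bandit, including $K$ and $L$, but never on $B$ or on the round.

## A Proof of Lemma 1

For $t\ge\mathcal T$ we have $B\le tL\mu^c_{\min}/2$. Each of the first $tL$ costs has conditional mean at least $\mu^c_{\min}$. The Azuma–Hoeffding inequality gives $\mathbb P\{B_t\ge0\}\le e^{-tL(\mu^c_{\min})^2/2}$, so
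$$\sum_{t>\mathcal T}\mathbb P\{B_t\ge0\}\le\mathcal X.$$

Let $\tau$ be the first $t$ with $B_t<0$, and let $\tau'$ be the first $t\ge0$ with $B_t<L$. Both have finite mean. For $\sigma\in\{\tau,\tau'\}$, optional stopping gives
$$\mathbb E[\text{reward up to }\sigma]=\varrho\,\mathbb E[\text{cost up to }\sigma]-\mathbb E\sum_{t\le\sigma}\Delta^{I_t}.$$

The collected reward lies between the rewards up to $\tau'$ and up to $\tau$. The cost up to $\tau$ is at most $B+L$, and $\tau>B/L$. The cost up to $\tau'$ is at least $B-L$, and $t\le\tau'$ implies $B_t\ge0$. Hence
$$\varrho(B-L)-\sum_{t\le\mathcal T}\mathbb E\Delta^{I_t}-L\varrho\mathcal X\le\mathbb E[\text{collected reward}]\le\varrho(B+L)-\sum_{t\le B/L}\mathbb E\Delta^{I_t}.$$
The upper bound gives $R^*\le\varrho(B+L)$. The identity at $\tau'$, applied to the policy that always pulls $I_*$, gives $R^*\ge\varrho(B-L)$. The lemma follows. □

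## B Proof of Lemma 2

(a) $W_{k,n}(x,m)$ is a polynomial in $1/m$ with nonnegative coefficients and constant term at most $1<f(t)$. If it is constant, then $\ell_k(t,x)=0$. Otherwise it is strictly decreasing in $m$, and $\ell_k(t,x)$ is the unique solution of $W_{k,n}(x,m)=f(t)$.

(b) We have $Z(x)\le Z(x')\le(x'/x)Z(x)$, and (4) is nondecreasing in each ratio $Z_{k,l}/m$.

(c) If $m\ge\hat m$, the AM–GM inequality gives $W_{k,n}(x,m)\le1$. This proves the upper bound.

For the lower bound we use the universal portfolio inequality
$$W_{k,n}(x,m)\ge\frac1{2(n+1)}\max_{\lambda\in[0,1]}\prod_{l\le n}\Big(1-\lambda+\lambda\frac{Z_{k,l}(x)}m\Big).\tag{13}$$
To verify it, expand the product and note that
$$\int_0^1u^j(1-u)^{n-j}du=\frac1{(n+1)\binom nj}\ge\frac{\lambda^j(1-\lambda)^{n-j}}{n+1}.$$

Let $d=2(1+x)\sqrt{h_t/n}$. If $d\ge\hat m$, there is nothing to prove. Otherwise put $m=\hat m-d$, $b=d/(2(1+x)^2)$ and $\lambda=mb\le1/2$. Each factor in (13) equals $1+b(Z_{k,l}(x)-m)$, and $|b(Z_{k,l}(x)-m)|\le1/2$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the logarithm of the product is at least
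$$n\big(bd-b^2(1+x)^2\big)=h_t.$$
As $n+1\le t$, we obtain $W_{k,n}(x,m)\ge f(t)$.

(d) Since $W_{k,n}(x,1)\le(1+x)^n$, every $\ell_k(t,x)$ is at most $1$ for small $x$. So $\bar\varrho_t>0$.

An arm that has shown no positive cost has $\ell_k(t,x)\le1$ for all $x$. For any other arm, $\ell_k(t,x)\to\infty$ as $x\to\infty$. Thus line 1 of the algorithm applies exactly when $\bar\varrho_t=\infty$, and it then selects a maximizer.

Otherwise, by (b), the function $\min_I\sum_{k\in I}\ell_k(t,x)$ is continuous and nondecreasing in $x$. The price found in line 2 is therefore $\bar\varrho_t$, and the remaining claims follow. □

## C Detailed Regret Analysis of the MRB Policy

### C.1 Derivations of Step 1

Define
$$\alpha_t=\max\Big\{0,\ \frac{\ln(1+\varrho)}{\ln(1+\bar\varrho_t)}-1\Big\}.$$

**Lemma 7.** *For every $\alpha>0$, $\mathbb P\{\alpha_t>\alpha\}\le Lf(t)^{-1-\alpha}$.*

*Proof.* Put $p=1+\alpha$ and define $x$ by $(1+x)^p=1+\varrho$. The event in question is $\{\bar\varrho_t<x\}$. We claim that
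$$(1-r+xc)^p\le1-r+\varrho c\qquad\text{on }[0,1]^2.$$
The left side is convex and the right side is affine, so it suffices to check the corners. Three corners give equality. At $(1,1)$ the claim is $x^p\le(1+x)^p-1$, which holds because $p\ge1$.

Apply Jensen's inequality to the integral in (4), and then to each factor. This gives
$$W_{j,n}(x,m_j^{1/p})^p\le\int\prod_{l\le n}\Big(1-\lambda+\lambda\frac{Z_{j,l}(x)^p}{m_j}\Big)\pi(d\lambda)\le W_{j,n}(\varrho,m_j).$$
The right side is a nonnegative martingale in $n$ with mean one. By Ville's inequality, with probability at least $1-Lf(t)^{-p}$ it stays below $f(t)^p$ for all $n$ and all $j\in I_*$.

On that event, $\ell_j(t,x)\le m_j^{1/p}$ for all $j\in I_*$. Since $\sum_{j\in I_*}m_j=L$, concavity gives $\sum_{j\in I_*}m_j^{1/p}\le L$. Hence $\bar\varrho_t\ge\bar\varrho_t(I_*)\ge x$. □

We next sum these probabilities. For $u\ge21$ and $a\in\{2,3\}$, we have $K^2u/\ln^au\ge u^{1/4}$ and $u^{-\alpha/4}\ln^2u\le9/\alpha^2$. Therefore
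$$\Big(\frac{K^2u}{\ln^au}\Big)^{-1-\alpha}\le\frac{9\ln^{a-2}u}{K^2\alpha^2u}.$$
Apply this to each term of the minimum in (5). In both versions,
$$\sum_{t\le\mathcal T}f(t)^{-1-\alpha}\le\frac{9\zeta}{K^2\alpha^2}\qquad\text{for all }\alpha>0.\tag{14}$$

### C.2 Derivations of Step 2

Write $\ell_k(t)=\ell_k(t,\varrho)$. Let $x=\min\{\bar\varrho_t,\varrho\}$, so that $(1+x)^{1+\alpha_t}=M$. Then
$$\varrho-x=M\big(1-(1+x)^{-\alpha_t}\big)\le M\alpha_tx.$$
Lemma 2(b,d) gives $\sum_{k\in I_t}\ell_k(t)\le L\varrho/x\le L+LM\alpha_t$. With $V_t=2LM\alpha_t$, (2) yields
$$\Delta^{I_t}\le\sum_{k\in I_t}(m_k-\ell_k(t))+V_t/2.\tag{15}$$

Call round $t$ *exceptional* if one of the following holds.

- (E1) $V_t>\Delta^{I_t}>0$.
- (E2) $\frac1n\sum_{l\le n}Z_{k,l}(\varrho)<m_k-M\sqrt{h_t/n}$ for some $k$ and some $1\le n<t$.

*Rounds of type (E1).* Lemma 7 and (14) give $\sum_{t\le\mathcal T}\mathbb P\{V_t>v\}\le36LM^2\zeta/v^2$ for all $v>0$. Integrating this tail, the expected total gap of these rounds is at most
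$$\sum_{t\le\mathcal T}\mathbb E\big[V_t\,\mathbb I\{V_t>\Delta_{\min}\}\big]\le72LM^2\zeta/\Delta_{\min}.$$

*Rounds of type (E2).* By Hoeffding's inequality, (E2) has probability at most $Kte^{-2h_t}\le Kf(t)^{-2}/4$. By (14) with $\alpha=1$, these rounds contribute at most $9\zeta\varrho/4$. This is at most $3LM^2\zeta/\Delta_{\min}$, because $\Delta_{\min}\le L\varrho$.

*Other rounds.* Fix $t$, and let $s\le t$ be a non-exceptional round with $\Delta^{I_s}>0$. For $k\in I_s$, Lemma 2(c) gives
$$m_k-\ell_k(s)\le3M\sqrt{2h_t/T_k(s)}.$$
This also holds at the first pull of $k$, since $m_k\le M$. With $b=6M\sqrt{2h_t}$, (15) becomes
$$\Delta^{I_s}\le\sum_{k\in I_s}b\,T_k(s)^{-1/2}.$$
Terms of size at most $\Delta^{I_s}/(2L)$ sum to at most $\Delta^{I_s}/2$. Hence
$$\Delta^{I_s}\le2b\sum_{k\in I_s}T_k(s)^{-1/2}\,\mathbb I\{T_k(s)\le(2Lb/\Delta^k_{\min})^2\}.$$
Sum over $s$ and use $\sum_{n\le N}n^{-1/2}\le2\sqrt N$. On every sample path and for every $t$,
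$$\sum_{s\le t,\ s\text{ not exceptional}}\Delta^{I_s}\le576\,LM^2h_t\sum_k\frac1{\Delta^k_{\min}}.\tag{16}$$
The three bounds and Lemma 1 prove Theorem 3(ii). □

### C.3 Derivations of Step 3

From now on, $I_*$ is unique. We use the following standard consequence of Chernoff's bound.

**Fact 1.** *Let $S_n$ be a random walk whose i.i.d. increments $X$ satisfy $0<\mathbb EX<\infty$ and $\mathbb Ee^{-X}<\infty$. Then $\sup\{n:S_n\le0\}$ and $\sup_{n\ge0}(-S_n)$ have exponential tails.*

Indeed, $\mathbb Ee^{-bX}<1$ for a small $b>0$. Thus $\mathbb P\{S_n\le-z\}\le e^{-(n+z)/C}$ for $z\ge0$, and one sums over $n$.

**Lemma 8.** *Fix $i\notin I_*$ and let $w_{i,n}=\ln W_{i,n}(\varrho,\theta)$.*

*(a) For every $h\ge\max\{2,2/D_i\}$ there is a nonnegative random variable $N_i(h)$ with*
$$\mathbb EN_i(h)\le\big(h+\tfrac{\iota_i}2\ln h\big)/D_i+C,$$
*where $C$ does not depend on $h$. Almost surely, for all $n$ and all $z\ge0$, the inequality $w_{i,n}\le h+z$ implies $n\le N_i(h)+4z/D_i$.*

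*(b) There are nonnegative random variables $H_1,H_2,\dots$ with a common exponential tail bound, and a nonnegative integrable random variable $q_0$, with the following property. For every integer $q\ge q_0$, we have $H_q\le\sqrt q$, and*
$$w_{i,n'}\ge q\quad\Longrightarrow\quad w_{i,n}\ge q-H_q\ \text{ for all }n\ge n'.$$

*Proof.* Put $Y_l=Z_{i,l}(\varrho)/\theta$ and $g_n(\lambda)=\sum_{l\le n}\ln(1-\lambda+\lambda Y_l)$. The increments of $g_n(\lambda)$ are at most $\ln M$, and they are bounded below when $\lambda<1$. If $\lambda_i=1$, then $\mathbb Ee^{-\ln Y_l}\le1$. This verifies the moment condition in each use of Fact 1 below.

(a) We first show that, for all $n\ge1$,
$$w_{i,n}\ge g_n(\lambda_i)-\tfrac{\iota_i}2\ln n-C.\tag{17}$$
For a boundary arm, this follows from the atom of $\pi$.

For an interior arm, fix $\eta>0$ with $[\lambda_i-\eta,\lambda_i+\eta]\subset(0,1)$. On this interval, $g_n''\ge-Cn$. The average of $g_n(\lambda_i+u)$ over $|u|\le\eta/\sqrt n$ is thus at least $g_n(\lambda_i)-C$, because the linear term averages to zero. The corresponding set of bets has $\pi$-mass $\eta/\sqrt n$. Jensen's inequality now gives (17).

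Let $h'=h+\frac{\iota_i}2\ln h$, and let $\sigma$ be the first $n$ with $g_n(\lambda_i)\ge h'$. Wald's identity gives $\mathbb E\sigma\le(h'+\ln M)/D_i$. Put
$$U=\sup_{j\ge0}\big[jD_i/2-g_{\sigma+j}(\lambda_i)+g_\sigma(\lambda_i)\big].$$
By the strong Markov property and Fact 1, $\mathbb EU\le C$. For $n=\sigma+j$, we use (17), $\ln n\le\ln h+n/h$ and $h\ge2/D_i$ to get
$$w_{i,n}\ge h+jD_i/4-U-\sigma/(2h)-C.$$
Thus $N_i(h)=\sigma+\frac4{D_i}\big(U+\frac\sigma{2h}+C\big)$ has the required properties.

(b) Choose an interval $J=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_i$. For an interior arm take $\lambda_i<\lambda_+<1$, and for a boundary arm take $\lambda_+=1$. By dominated convergence, we can make $J$ so short that
$$\xi_l=\min_{\lambda\in J}\ln(1-\lambda+\lambda Y_l)$$
has positive mean.

The maximizer in (8) is unique. Fact 1 therefore gives $\delta>0$ and an integrable $n_0$ such that, for all $n\ge n_0$,
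$$g_n(\lambda)\le g_n(\lambda_i)-\delta n$$
at each endpoint $\lambda\ne\lambda_i$ of $J$. By concavity, the same inequality holds everywhere outside $J$.

By (13), bets outside $J$ then contribute at most a fraction $2(n+1)e^{-\delta n}$ of $W_{i,n}(\varrho,\theta)$. After increasing $n_0$ by a constant, this fraction is at most $1/2$.

Let $\tau_q$ be the first $n$ with $w_{i,n}\ge q$. It is almost surely finite by (17), and $\tau_q\ge q/\ln M$. Define
$$H_q=\ln2+\sup_{j\ge0}\Big(-\sum_{l=\tau_q+1}^{\tau_q+j}\xi_l\Big).$$
By the strong Markov property and Fact 1, the $H_q$ share one law, which has an exponential tail.

If $q\ge n_0\ln M$, then $\tau_q\ge n_0$. Keeping only the bets in $J$ after time $\tau_q$ gives $w_{i,n}\ge q-H_q$ for all $n\ge\tau_q$.

Finally, $\sum_qq\,\mathbb P\{H_q>\sqrt q\}<\infty$. So the last $q$ with $H_q>\sqrt q$, taken to be $0$ if there is none, is integrable. Let $q_0$ be this index plus $1+n_0\ln M$. □

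### C.4 Derivations of Step 4

Let $B$ be large and write $\phi(t)=\ln f(t)$. Since $\mathcal T\le CB$, both versions of (5) satisfy, for $t\le\mathcal T$,
$$\frac t{C\ln^3(t+21)}\le f(t)\le Ct,\qquad f(s)\ge f(t)/2\ \text{ for }t/2\le s\le t.\tag{18}$$

**Early rounds.** Let $N_{\rm ex}$ be the number of exceptional rounds up to $\mathcal T$. With $\alpha_0=\Delta_{\min}/(2LM)$, Lemma 7, the bound on (E2) and (18) give
$$\mathbb EN_{\rm ex}\le\sum_{t\le\mathcal T}\big(Lf(t)^{-1-\alpha_0}+Kf(t)^{-2}\big)\le C.$$
By (16), for all $t\le\mathcal T$,
$$\#\{s\le t:I_s\ne I_*\}\le N_{\rm ex}+C(1+\ln t).\tag{19}$$

Let $n_*$ be the last $n$ at which, for some $j\in I_*$, the average of the first $n$ rewards or costs differs from its mean by more than $n^{-1/3}$. Set $n_*=0$ if there is no such $n$. Hoeffding's inequality shows that $n_*$ is integrable.

From now on, $H_q$ and $q_0$ denote the maxima over $i\notin I_*$ of the variables in Lemma 8(b). Put
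$$\Xi=1+N_{\rm ex}+n_*+q_0,\qquad\text{so that }\mathbb E\Xi\le C.$$

Call a round $t\le\mathcal T$ *late* if $\ln t\ge C_0\Xi$. We choose the constant $C_0\ge1$ large enough for the finitely many requirements below. The constants $C$ in (S1)–(S4) do not depend on $C_0$. By (19), the rounds that are not late have expected total gap $O(1)$.

Fix a late round $t$ and put $\epsilon=t^{-1/4}$. Steps (S1)–(S4) are pathwise.

**(S1) The optimal arms are accurately estimated.** By (19), at most $C\ln t$ of the first $t$ rounds differ from $I_*$. This has three consequences:

- $T_i(t)\le C\ln t$ for every $i\notin I_*$.
- $I_*$ is pulled at some round in $[t/2,t]$.
- $T_j(s-1)\ge t/4>n_*$ for all $j\in I_*$ and $s\in[t/2,t]$.

For such $j$ and $s$, and for $0<x\le2\varrho$, Lemma 2(c) gives
$$|\ell_j(s,x)-(1-\mu_j^r+x\mu_j^c)|\le Ct^{-1/3}.$$
In particular, $\sum_{j\in I_*}\ell_j(s,x)$ is within $Ct^{-1/3}$ of $L+(x-\varrho)\mu^c(I_*)$. Hence
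$$e^{-\epsilon}\le\ell_j(s)/m_j\le e^\epsilon,\qquad e^{-\epsilon}\le\bar\varrho_s(I_*)/\varrho\le e^\epsilon.\tag{20}$$

**(S2) No suboptimal arm has a bound far below $\theta$.** Take $s\in[t/2,t]$ with $I_s=I_*$, and take $j\in I_*$ with $m_j=\theta$. Fix $i\notin I_*$. Since $\bar\varrho_s=\bar\varrho_s(I_*)$ is finite, Lemma 2(d) gives $\ell_i(s,\bar\varrho_s)\ge\ell_j(s,\bar\varrho_s)$. Lemma 2(b) and (20) then give $\ell_i(s)\ge\theta e^{-3\epsilon}$.

Directly from (4),
$$W_{i,n}(\varrho,me^{-y})\le e^{ny}\,W_{i,n}(\varrho,m)\qquad\text{for }y\ge0.\tag{21}$$
With $n'=T_i(s-1)\le C\ln t$, Lemma 2(a), (21) and (18) imply
$$w_{i,n'}\ge\phi(s)-3\epsilon n'\ge\phi(t)-1.$$

Put $q=\lfloor\phi(t)\rfloor-1$ and $d=2+H_q$. Because $t$ is late, $q_0\le\frac12\ln t\le q\le2\ln t$. For $n=T_i(t-1)\ge n'$, Lemma 8(b) gives
$$d\le C\sqrt{\ln t},\qquad w_{i,n}\ge\phi(t)-d\ge\tfrac14\ln t.$$

The function $\psi(y)=\ln W_{i,n}(\varrho,\theta e^{-y})$ is convex, being the logarithm of a polynomial in $e^y$ with nonnegative coefficients. It satisfies $\psi(0)=w_{i,n}$ and $\psi(-\ln M)\le0$. Thus $\psi(y)\ge w_{i,n}(1+y/\ln M)$ for $y\ge0$. At $y=4d\ln M/\ln t$, this is at least $\phi(t)$. By Lemma 2(a),
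$$\ell_i(t)\ge\theta-Cd/\ln t\qquad\text{for every }i\notin I_*.\tag{22}$$

**(S3) Only arms with $m_j=\theta$ are displaced.** By (20), $\bar\varrho_t\ge\varrho e^{-\epsilon}$. Lemma 2(b,d) then gives $\sum_{k\in I_t}\ell_k(t)\le Le^\epsilon$. Subtract $L=\sum_{j\in I_*}m_j$ and use (20) on $I_t\cap I_*$:
$$\sum_{i\in I_t\setminus I_*}(\ell_i(t)-\theta)+\sum_{j\in I_*\setminus I_t}(\theta-m_j)\le C\epsilon.\tag{23}$$
By (22), every term on the left is at least $-Cd/\ln t$. Therefore every term is at most $Cd/\ln t$, which is at most $C/\sqrt{\ln t}$.

For large $C_0$, this is smaller than every positive value of $\theta-m_j$. So the second sum vanishes, and (3) gives
$$\Delta^{I_t}=\sum_{i\in I_t\setminus I_*}\Delta_i.\tag{24}$$

**(S4) A pulled suboptimal arm has small wealth.** Let $i\in I_t\setminus I_*$ and $n=T_i(t-1)\le C\ln t$. By (S3), $\ell_i(t)\le\theta e^{Cd/\ln t}$. Lemma 2(a) and (21) give
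$$w_{i,n}\le\phi(t)+Cd\le q+C(1+H_q)\le\phi(\mathcal T)+z,$$
where
$$z=C+\sum_{1\le q'\le\phi(\mathcal T)}\big(CH_{q'}-(\phi(\mathcal T)-q')\big)^+.$$

**Counting.** The variable $z$ does not depend on $t$. The common exponential tail of the $H_q$ gives $\mathbb Ez\le C$. By Lemma 8(a), arm $i$ is pulled in at most $1+N_i(\phi(\mathcal T))+4z/D_i$ late rounds. Using (24) and adding the early rounds,
$$\sum_{t\le\mathcal T}\mathbb E\Delta^{I_t}\le\sum_{i\notin I_*}\frac{\Delta_i}{D_i}\Big(\phi(\mathcal T)+\frac{\iota_i}2\ln\phi(\mathcal T)\Big)+O(1).$$
Since $\phi(\mathcal T)=\ln B-a\ln\ln B+O(1)$, Lemma 1 proves Theorem 3(i). □

## D Proofs about the Lower Bound

### D.1 The Distributions $\bar\nu_i$ and the Families $\nu^\beta$

Fix $i\notin I_*$. Since $\mathbb E_{\nu_i}Y>1$, the objective in (8) is strictly concave and has positive derivative at $0$. Its derivative tends to $1-\mathbb E_{\nu_i}[1/Y]$ as $\lambda\uparrow1$. So $D_i>0$, the maximizer $\lambda_i$ is unique and positive, and $\lambda_i<1$ exactly when $\iota_i=1$.

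For an interior arm, set $d\bar\nu_i=d\nu_i/(1-\lambda_i+\lambda_iY)$. The first-order condition is $\int(Y-1)\,d\bar\nu_i=0$. Together with $\int(1+\lambda_i(Y-1))\,d\bar\nu_i=1$, it shows that $\bar\nu_i$ is a probability distribution under which $Y$ has mean one.

For a boundary arm, take $d\nu_i/Y$ and add the missing mass $1-\mathbb E_{\nu_i}[1/Y]$ at $(r,c)=(1,0)$, where $Y=0$. Again $Y$ has mean one.

In both cases, $d\nu_i=(1-\lambda_i+\lambda_iY)\,d\bar\nu_i$ and $\bar\nu_i\ge\nu_i/M$.

For $i\in\mathcal J$, let $v_i=\mathrm{Var}_{\bar\nu_i}(Y)>0$. Under (12), $Y$ has mean $1+\beta_iv_i>1$. So $I_*$, $\varrho$ and $\theta$ are unchanged, and $\Delta_i=\theta\beta_iv_i$. The first-order condition shows that the maximizer in (8) is now $\beta_i$. Hence $D_i=\mathrm{KL}(\nu_i^\beta,\bar\nu_i)$. The means remain in $(0,1)$ because $\nu_i^\beta$ and $\nu_i$ are equivalent.

### D.2 The Alternative Bandit

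Restrict $\beta$ to a cube $[\eta,1-\eta]^{\mathcal J}$ that contains the original bandit. Constants may now depend on $\eta$ and on the policy, but they are uniform over the cube. On the cube, $\mu^c_{\min}$, $\Delta_i$ and $D_i$ are bounded above and away from zero.

Let $n$ be a large integer and $\epsilon=1/n$. Consider budgets with $T=\lfloor B/L\rfloor\in(2^n,2^{2n}]$. Fix $i\notin I_*$. Form the bandit $\nu'$ from $\nu^\beta$ by giving arm $i$ the distribution
$$\nu_i'=(1-\epsilon)\bar\nu_i+\epsilon\,\delta_{(1,0)}.$$
This bandit does not depend on $\beta_i$. Its means lie in $(0,1)$, and its mean costs are at least $1/C$.

At the old price $\varrho$, arm $i$ now has mean loss $m_i'=\theta(1-\epsilon)$, and the other mean losses are those of $\nu^\beta$. The ratio of a super arm $I$ under $\nu'$ is
$$\varrho-\frac{\sum_{k\in I}m'_k-L}{\mu'^c(I)}.$$
By the identity (3), for large $n$ there are three kinds of super arms:

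- $I_*$ has ratio $\varrho$.
- Each $I=(I_*\setminus\{j\})\cup\{i\}$ with $m_j=\theta$ has ratio $\varrho+\epsilon\theta/\mu'^c(I)$.
- Every other super arm has ratio at most $\varrho-1/C$.

The mean costs of two super arms of the second kind differ by a fixed number $\mu_j^c-\mu_{j'}^c$. Their ratios are therefore equal or at least $\epsilon/C$ apart. It follows that under $\nu'$ every positive gap is at least $\epsilon/C$, and every super arm without $i$ has a positive gap.

Write $\mathbb P_\beta$ and $\mathbb P'$ for the laws of the first $T$ rounds under $\nu^\beta$ and $\nu'$, when the policy runs with budget $B$. Regularity and Lemma 1 give
$$\mathbb E_\beta T_i(T)\le Cn,\qquad\mathbb E'[T-T_i(T)]\le Cn/\epsilon^2=Cn^3.\tag{25}$$
Let $A_B=\{T_i(T)\le T/4\}$ and $p_B=\mathbb P'(A_B)$. By Markov's inequality,
$$\mathbb P_\beta(A_B)\ge1-Cn2^{-n},\qquad Tp_B\le Cn^3.\tag{26}$$

### D.3 Proof of Theorem 4(i)

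Since $\nu_i'\ge(1-\epsilon)\bar\nu_i$, we have $\mathrm{KL}(\nu_i^\beta,\nu_i')\le D_i+2\epsilon$. The chain rule for KL divergence and (25) give
$$\mathrm{KL}(\mathbb P_\beta,\mathbb P')=\mathbb E_\beta[T_i(T)]\,\mathrm{KL}(\nu_i^\beta,\nu_i')\le D_i\,\mathbb E_\beta T_i(T)+C.\tag{27}$$
Let $\bar{\mathbb P}$ be $\mathbb P_\beta$, or any mixture of these laws over the coordinate $\beta_i$. Data processing with the event $A_B$ gives
$$\mathrm{KL}(\bar{\mathbb P},\mathbb P')\ge(1-Cn2^{-n})\ln(1/p_B)-\ln2.\tag{28}$$

Taking $\bar{\mathbb P}=\mathbb P_\beta$ and using (26), we get
$$D_i\,\mathbb E_\beta T_i(T)\ge\ln T-3\ln n-C.$$
By Lemma 1 and (3),
$$\mathrm{Regret}(B)\ge\sum_{i\notin I_*}\Delta_i\,\mathbb E_\beta T_i(T)-2L\varrho.\tag{29}$$
Since $\ln T=\ln B+O(1)$ and $\ln n=\ln\ln B+O(1)$, part (i) follows. □

### D.4 Proof of Theorem 4(ii)

Let $\operatorname{avg}$ denote the average over the $n$ budgets $B=L2^q$ with $n<q\le2n$. For these budgets, $T=2^q$.

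**(S1) The cost of not knowing the budget.** We claim that $\operatorname{avg}(Tp_B)\le Cn^a$. For $a=3$, this is (26).

For an anytime policy, all $n$ runs are prefixes of one run. On $A_{L2^q}$, arm $i$ is omitted in at least $2^{q-2}$ rounds of $(2^{q-1},2^q]$. These intervals are disjoint. So (25) at $T=2^{2n}$ gives $\sum_q2^qp_{L2^q}\le Cn^3$, which proves the claim for $a=2$.

By Jensen's inequality, $\operatorname{avg}\ln(1/p_B)\ge\operatorname{avg}\ln T-a\ln n-C$. Thus (28) yields
$$\operatorname{avg}\mathrm{KL}(\bar{\mathbb P},\mathbb P')\ge\operatorname{avg}\ln T-a\ln n-C.\tag{30}$$

Define, with $D_i$ evaluated at $\nu^\beta$,
$$G_{i,n}(\beta)=\operatorname{avg}\Big[D_i\,\mathbb E_\beta T_i(T)-\ln T+\Big(a-\frac{\iota_i}2\Big)\ln n\Big].$$
For a boundary arm, (27) and (30) give $G_{i,n}\ge-C$ on the whole cube.

**(S2) The cost of learning the bet.** Let $i\in\mathcal J$, and fix the other coordinates of $\beta$. Draw $\beta_i$ uniformly from a measurable set $E\subset[\eta,1-\eta]$ of Lebesgue measure $|E|>0$. Let $\bar{\mathbb P}$ be the resulting mixture. Let $\mathcal I$ be the mutual information between $\beta_i$ and the first $T$ rounds. Then
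$$\frac1{|E|}\int_E\mathrm{KL}(\mathbb P_\beta,\mathbb P')\,d\beta_i=\mathrm{KL}(\bar{\mathbb P},\mathbb P')+\mathcal I.\tag{31}$$

Put $n'=\lfloor n\ln2/(2\ln(2M))\rfloor$, which is at most $T/4$ for large $n$. Since $d\nu_i^\beta/d\nu_i'\le2M$, a change of measure and (26) give
$$\mathbb P_\beta\{T_i(T)<n'\}\le(2M)^{n'}p_B\le Cn^32^{-n/2}.$$

Let $\bar Y$ be the average of $Y$ over the first $n'$ draws of arm $i$. Estimate $\beta_i$ by $(\bar Y-1)/v_i$ when $T_i(T)\ge n'$, and by $0$ otherwise. Since $\mathbb E_\beta\bar Y=1+\beta_iv_i$, the mean squared error is at most $C/n$.

The Gaussian distribution maximizes differential entropy for a given second moment. Therefore
$$\mathcal I\ge\ln|E|-\tfrac12\ln(2\pi eC/n)\ge\ln|E|+\tfrac12\ln n-C.$$
Combining this with (27), (30) and (31),
$$\frac1{|E|}\int_EG_{i,n}(\beta)\,d\beta_i\ge\ln|E|-C.$$
Apply this to $E=\{\beta_i:G_{i,n}(\beta)<-z\}$. It follows that $|E|\le Ce^{-z}$.

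**(S3) Conclusion.** Fix a large $z$. Let $E_{n,z}$ be the set of $\beta$ in the cube for which $G_{i,n}(\beta)<-z$ for some $i\notin I_*$. By (S1), (S2) and Fubini's theorem, $E_{n,z}$ has measure at most $Ce^{-z}$. It is empty if $\mathcal J$ is empty.

Outside $E_{n,z}$, (29) gives
$$\operatorname{avg}\big[\mathrm{Regret}(B)-\Phi_a(B)\big]\ge-C(1+z).$$
Suppose that $\mathrm{Regret}(B)-\Phi_a(B)\to-\infty$ on $\nu^\beta$. Then $\beta\in E_{n,z}$ for all large $n$. By Fatou's lemma, the set of such $\beta$ has measure at most $Ce^{-z}$. Letting $z\to\infty$, and then $\eta\to0$ along a sequence, proves part (ii). □
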